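\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\RA}{\mathrm{R}(A^T)}

\begin{document}

\title{Block sampling Kaczmarz-Motzkin methods:\\ sharp rates and linear speedup for every consistent system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block sampling Kaczmarz-Motzkin methods BSKM1 and BSKM2 of Zhang and Li enforce many greedily chosen constraints at once. Their convergence bounds divide the block size by the largest eigenvalue of the block, which can cancel the whole benefit of blocking. In this paper, we determine how far this eigenvalue can be removed. For BSKM1, we prove a bound with a nonrandom factor and show that the eigenvalue must stay. For BSKM2 with $\eta$ samples of size $\beta$, we prove a speedup of order $\eta^{1/\beta}$ over the randomized Kaczmarz rate on every matrix, and show that this is the exact order of the worst-case one-step speedup. We then give a third method, which measures the violations at the running average of the iterates. If $1-\rho$ is the worst-case factor of the sampling Kaczmarz-Motzkin (SKM) method, the new method needs $O((1/(\eta\rho)+\min\{\eta,\beta\}\log 2\beta)\log(1/\varepsilon))$ iterations with blocks of expected size at most $2\eta+1$. It therefore multiplies the greedy rate by the block size, up to an absolute constant, with no preprocessing and no assumption on the matrix. The term $1/(\eta\rho)$ is optimal in general, and we improve it when the rows lie near a subspace of low dimension.
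\end{abstract}

\section{Introduction}
The problem studied here is the consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in R^{m\times n},\quad b\in R^m,
\end{equation}
where $A\ne0$ has arbitrary rank. We multiply the whole system by one scalar so that the longest row has norm $1$; this changes none of the iterations below. Let $\lambda_{\min}$ be the smallest positive eigenvalue of $A^TA$ and put $\mu=\lambda_{\min}/m$. By a theorem of Strohmer and Vershynin \cite{SV}, a step of the randomized Kaczmarz (RK) method multiplies the mean squared error by at most $1-\mu$.

The Motzkin method \cite{MS} uses the most violated equation instead of a random one, and the sampling Kaczmarz-Motzkin (SKM) method \cite{DHN} uses the most violated one in a random sample of $\beta$ equations. Haddock and Ma \cite{HM} obtained the factor $1-\beta\mu/\xi_k$ for the SKM method, where $\xi_k\in[1,\beta]$ is the dynamic range of the residual. Thus $\beta/\xi_k$ is the gain due to greed.

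Zhang and Li \cite{ZL} proposed two block versions, BSKM1 and BSKM2. Their main theorem gives the first one, with block $\mathcal I_k$, the factor
\begin{equation}\label{old}
1-\frac{\beta}{\xi_k}\cdot\frac{|\mathcal I_k|}{\lambda_{\max}(A_{\mathcal I_k}^TA_{\mathcal I_k})}\cdot\mu .
\end{equation}
The largest eigenvalue of a block also appears in their bound for BSKM2, in the bound for their later subsampling method \cite{ZL2}, and in the block analyses of \cite{NT,Nec}. For coherent rows it is comparable to the block size, and then \eqref{old} promises nothing beyond the SKM method.

More is known when the blocks are drawn without looking at the residual. Xie and Yang \cite{XY} treat general fixed sampling laws. After a randomized Hadamard transform, uniform blocks remove the largest singular values from the rate \cite{DY,DNRY}. With momentum, minibatches give a linear speedup up to a threshold \cite{WS,GD}. These results do not address greedy selection, although \cite{WS} can be applied to a smoothed maximum violation; we compare with that route in Remark~\ref{r:ws}.

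In this paper, we ask whether the gain due to greed can be multiplied by the full block size on every matrix. We first find the worst-case behavior of the two existing methods (Theorems~\ref{t1} and~\ref{t2}). For them the answer is no, although BSKM2 always has a speedup of order $\eta^{1/\beta}$. We then change the selection rule and obtain a positive answer (Theorem~\ref{t3}): the eigenvalue in \eqref{old} is replaced by an absolute constant, with the dynamic range taken at its worst value.

Section~\ref{s2} contains the notation and three lemmas. The three methods are analyzed in Sections~\ref{s3}, \ref{s4} and~\ref{s5}. Section~\ref{s6} gives examples which prove the lower bounds.

\section{Notation and preliminaries}\label{s2}
We write $a_i^T$ for the $i$-th row of $A$, so $\|a_i\|\le1$, where $\|\cdot\|$ is the Euclidean norm. The row space is $\RA$, and $\lambda_{\max}=\lambda_{\max}(A^TA)$. For an index set $S$, $A_S$ is the row submatrix and $P_S=A_S^\dagger A_S$. For a random vector, $\Var(y)=\E\|y-\E y\|^2$. Expectation given the first $k$ iterations is denoted by $\E_k$.

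Let $x_\star=A^\dagger b$ and $e_k=x_k-x_\star$. We always take $x_0\in\RA$. Every method below chooses a set $S$ and performs the update
\begin{equation}\label{upd}
x_{k+1}=x_k+A_S^\dagger(b_S-A_Sx_k).
\end{equation}
Hence $e_{k+1}=(I-P_S)e_k\in\RA$ and
\begin{equation}\label{pyth}
\|e_k\|^2-\|e_{k+1}\|^2=\|x_{k+1}-x_k\|^2=\|P_Se_k\|^2\ge\max_{i\in S}(a_i^Te_k)^2 .
\end{equation}

Let $\tau$ be a uniformly random set of $\beta$ rows. For $0\neq v\in\RA$ define
\[
\phi(v)=\E\|A_\tau v\|_\infty^2,\qquad \xi(v)=\frac{\E\|A_\tau v\|^2}{\phi(v)}\in[1,\beta],
\]
and put $\phi(0)=0$ and $\xi_k=\xi(e_k)$. Since $\E\|A_\tau v\|^2=\frac\beta m\|Av\|^2$,
\begin{equation}\label{phi}
\phi(v)=\frac{\beta}{\xi(v)}\frac{\|Av\|^2}{m}\ge\frac{\beta}{\xi(v)}\,\mu\|v\|^2 .
\end{equation}
Let $\rho$ and $\bar\rho$ be the minimum and the maximum of $\phi$ over the unit vectors of $\RA$. Then $\mu\le\rho\le\beta\mu$ and $\bar\rho\le\min\{1,\beta\lambda_{\max}/m\}$. The SKM method applies \eqref{upd} to the single row $\arg\max_{i\in\tau}|a_i^Te_k|$. By \eqref{pyth} its one-step factor is at most $1-\rho$, and for unit rows this value is attained.

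At iteration $k$ we \emph{rank} the rows by nonincreasing $|a_i^Te_k|$. Ties, here and in every $\arg\max$, go to the smaller index. The best rank occurring in $\tau$ equals $i$ with probability
\begin{equation}\label{q}
q_i=\binom{m-i}{\beta-1}\Big/\binom m\beta .
\end{equation}
This law has mean $(m+1)/(\beta+1)$, and $q_i$ is nonincreasing in $i$.

The first lemma says that the winners of disjoint samples behave almost like independent variables. Inequalities with the same constant $2$ are known for random permutations \cite{CLL}; we prove the case we need.

\begin{lemma}\label{l1}
Let $(\tau_1,\dots,\tau_\eta)$ be a uniformly random family of disjoint subsets of $\{1,\dots,m\}$ with prescribed positive sizes, and let $t_j=\min\tau_j$. For any vectors $w_1,\dots,w_m$,
\[
\Var\Big(\sum_jw_{t_j}\Big)\le2\sum_j\Var(w_{t_j}).
\]
\end{lemma}
\begin{proof}
Reveal, for $i=1,\dots,m$ in turn, which sample contains $i$, if any, and consider the martingale of conditional means of $w_{t_j}$. Fix a step $i$ and condition on the earlier steps. Let $X_j$ be the indicator of $i\in\tau_j$, and let $\alpha_j$ be its conditional mean.

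If $t_j<i$, the martingale does not move. Otherwise its next value depends only on $X_j$. Indeed, it is $w_i$ if $X_j=1$, while if $X_j=0$ the set $\tau_j$ is by symmetry uniform among the subsets of $\{i+1,\dots,m\}$ of its size. In all cases the increment is $c_j(X_j-\alpha_j)$, with a vector $c_j$ determined by the earlier steps.

At most one $X_j$ equals $1$. Using $2|c_j^Tc_l|\le\|c_j\|^2+\|c_l\|^2$ and $\sum_{l\ne j}\alpha_l\le1-\alpha_j$, we get
\[
\Var\Big(\sum_jc_jX_j\Big)=\sum_j\alpha_j(1-\alpha_j)\|c_j\|^2-\sum_{j\ne l}\alpha_j\alpha_lc_j^Tc_l\le2\sum_j\Var(c_jX_j).
\]
Now take expectations and sum over $i$, using the orthogonality of martingale increments.
\end{proof}

The second lemma says that a projection onto sampled rows leaves a small residual on a fresh row with the same law. It is an add-one-sample argument in the spirit of \cite{Cl,GW}. The use of a geometric count to telescope such increments is borrowed from \cite{LJ}. We call $N$ \emph{geometric with mean $\eta$} if $\Pr(N=j)=\eta^j/(\eta+1)^{j+1}$ for $j\ge0$. Define
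\begin{equation}\label{theta}
\theta=\min_V\Big(\max_i\mathrm{dist}(a_i,V)+\sqrt{\dim V/\eta}\Big)^2,
\end{equation}
where $V$ runs over the subspaces of $R^n$. The choice $V=\{0\}$ shows that $\theta\le1$.

\begin{lemma}\label{l2}
Fix a vector $v$ and an index set $S_0$. Let $i,i_1,i_2,\dots$ be independent row indices with a common law, and let $N$ be geometric with mean $\eta$ and independent of them. Put $S=S_0\cup\{i_1,\dots,i_N\}$ and $v_+=(I-P_S)v$. Then
\[
\E(a_i^Tv_+)^2\le\frac1\eta\,\E\|P_Sv\|^2,\qquad \big(\E|a_i^Tv_+|\big)^2\le\frac\theta\eta\,\E\|P_Sv\|^2 .
\]
\end{lemma}
\begin{proof}
The set $S'=S\cup\{i\}$ has the law of $S_0\cup\{i_1,\dots,i_{N+1}\}$. Since $\Pr(N=j)=(1+1/\eta)\Pr(N=j+1)$, every nonnegative set function $H$ satisfies
\begin{equation}\label{geo}
\E[H(S')-H(S)]\le\E H(S)/\eta .
\end{equation}
Let $d=\|(I-P_S)a_i\|\le1$ and $w=(I-P_S)a_i/d$, with $w=0$ if $d=0$. Then $P_{S'}=P_S+ww^T$ and $a_i^Tv_+=d\,w^Tv$. Taking $H(S)=\|P_Sv\|^2$ in \eqref{geo} gives $\E(w^Tv)^2\le\E\|P_Sv\|^2/\eta$, which proves the first inequality.

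Let $\Pi$ be the orthogonal projector onto a subspace $V$. Taking $H(S)=\mathrm{tr}(\Pi P_S)\in[0,\dim V]$ gives $\E\|\Pi w\|^2\le\dim V/\eta$. Moreover $d=w^Ta_i\le\|\Pi w\|+\mathrm{dist}(a_i,V)$, so $\E d^2\le\theta$ by Minkowski's inequality. The second inequality follows from the Cauchy-Schwarz inequality.
\end{proof}

The last lemma is the standard smoothness of the squared $p$-norm, as used in online learning \cite{GLS}.

\begin{lemma}\label{l3}
Let $p\ge2$ and $y,w\in R^\beta$. Let $\omega$ be the probability vector proportional to $(|y_i|^{p-1})_i$, or any probability vector if $y=0$. Then
\[
\|y+w\|_p^2\le\|y\|_p^2+2\beta^{1/p}\|y\|_p\sum_i\omega_i|w_i|+(p-1)\|w\|_p^2 .
\]
\end{lemma}
\begin{proof}
The function $F=\|\cdot\|_p^2$ is continuously differentiable, with $\nabla F(0)=0$. At $z\ne0$, differentiation and H\"older's inequality give
\[
w^T\nabla^2F(z)w\le2(p-1)\|z\|_p^{2-p}\sum_i|z_i|^{p-2}w_i^2\le2(p-1)\|w\|_p^2 .
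\]
Hence $F(y+w)\le F(y)+\nabla F(y)^Tw+(p-1)\|w\|_p^2$. For $y\ne0$ we have $\nabla F(y)^Tw\le2\|y\|_p^{2-p}\sum_i|y_i|^{p-1}|w_i|$ and $\sum_i|y_i|^{p-1}\le\beta^{1/p}\|y\|_p^{p-1}$, and the claim follows.
\end{proof}

\section{The first block sampling Kaczmarz-Motzkin method}\label{s3}
Algorithm~\ref{a1} recalls the BSKM1 method.

\begin{algorithm}[H]
\caption{One iteration of the BSKM1 method \cite{ZL}}\label{a1}
\begin{algorithmic}[1]
\STATE Draw a uniform sample $\tau_k$ of $\beta$ rows, and let $t_k$ be its most violated row at $x_k$.
\STATE Let $\mathcal I_k$ consist of $t_k$ and all rows outside $\tau_k$ that are violated at least as much as $t_k$.
\STATE Apply \eqref{upd} with $S=\mathcal I_k$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{r1}
The ratio $|\mathcal I_k|/\lambda_{\max}(A_{\mathcal I_k}^TA_{\mathcal I_k})$ in \eqref{old} depends on $\tau_k$, but the proof in \cite{ZL} takes it outside the average over $\tau_k$. (Our comments refer to the arXiv version.) The later paper \cite{ZL2} uses a fixed block size and the worst block. The next theorem shows that the mean of the ratio can be used.
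\end{remark}

Let $\Lambda_j=\lambda_{\max}(A_S^TA_S)$, where $S$ consists of the $j$ best-ranked rows at iteration $k$.

\begin{theorem}\label{t1}
If $e_k\ne0$, the BSKM1 method satisfies
\[
\E_k\|e_{k+1}\|^2\le\|e_k\|^2-\gamma_k\phi(e_k)\le\Big(1-\frac\beta{\xi_k}\gamma_k\mu\Big)\|e_k\|^2,
\]
where
\[
\gamma_k=\sum_jq_j\frac j{\Lambda_j}\ \ge\ \gamma:=\max\Big\{1,\frac{m+1}{(\beta+1)\lambda_{\max}}\Big\}.
\]
Consequently $\E\|e_k\|^2\le(1-\gamma\rho)^k\|e_0\|^2\le(1-\gamma\mu)^k\|e_0\|^2$.
\end{theorem}
\begin{proof}
Number the rows by rank, put $r_i=a_i^Te_k$ and $m'=m-\beta+1$, and let $K\le m'$ be the rank of $t_k$. The block contains the rows $1,\dots,K$, so $\|P_{\mathcal I_k}e_k\|^2\ge\Lambda_K^{-1}\sum_{i\le K}r_i^2$. Averaging with \eqref{q} gives
\[
\E_k\|P_{\mathcal I_k}e_k\|^2\ge\sum_{i=1}^{m'}q_ig_ir_i^2,\qquad g_i=\sum_{t=0}^{m'-i}\frac{q_{i+t}}{q_i\Lambda_{i+t}} .
\]
For $i<m'$, the ratio $q_{i+1}/q_i=1-(\beta-1)/(m-i)$ is nonincreasing in $i$. Also $\Lambda_j$ is nondecreasing in $j$. Therefore $g_i$ is nonincreasing, as is $r_i^2$, and Chebyshev's sum inequality yields
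\[
\sum_iq_ig_ir_i^2\ge\Big(\sum_iq_ig_i\Big)\Big(\sum_iq_ir_i^2\Big)=\gamma_k\phi(e_k).
\]
Now use \eqref{pyth} and \eqref{phi}. The bound $\gamma_k\ge\gamma$ follows from $\Lambda_j\le\min\{j,\lambda_{\max}\}$.
\end{proof}

\begin{remark}
Proposition~\ref{p1} gives matrices on which the rate $\gamma\mu$ is attained up to a constant for all $k$, provided $\mu\ge2^{-\beta}$. So $\lambda_{\max}$ cannot be removed by any better analysis of this method.
\end{remark}

\section{The second block sampling Kaczmarz-Motzkin method}\label{s4}
The BSKM2 method, recalled in Algorithm~\ref{a2}, uses sample sizes $\beta_1,\dots,\beta_\eta\ge1$ with sum at most $m$.

\begin{algorithm}[H]
\caption{One iteration of the BSKM2 method \cite{ZL}}\label{a2}
\begin{algorithmic}[1]
\STATE Draw disjoint uniform samples $\tau_1,\dots,\tau_\eta$ of sizes $\beta_1,\dots,\beta_\eta$.
\STATE Let $t_j$ be the most violated row of $\tau_j$ at $x_k$.
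\STATE Apply \eqref{upd} with $S=\mathcal J_k=\{t_1,\dots,t_\eta\}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The factor in \cite[Theorem 2]{ZL} involves the smallest eigenvalue of $A_{\tau_j}^TA_{\tau_j}$ for one of the samples. If zero eigenvalues are counted, the factor is $1$ whenever $\beta_j<n$. If they are not, the bound fails: for $A=I$ and all $\beta_j=\eta\ge2$ it predicts an exact solution after one step.
\end{remark}

Let $h\le m$ be the least positive integer such that
\begin{equation}\label{h}
\sum_{j=1}^\eta\binom h{\beta_j}\Big/\binom m{\beta_j}\ge1,\qquad\text{and put}\qquad\Gamma=\frac mh .
\end{equation}
The number $\Gamma$ does not depend on the entries of $A$.

\begin{theorem}\label{t2}
For every matrix and all sample sizes, the BSKM2 method satisfies
\begin{equation}\label{b2a}
\E_k\|e_{k+1}\|^2\le\frac2{1+\sqrt{1+\Gamma\mu}}\,\|e_k\|^2 .
\end{equation}
If all $\beta_j=\beta$, then $\frac12\eta^{1/\beta}\le\Gamma\le\eta^{1/\beta}$, and for $e_k\neq0$ we also have
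\begin{equation}\label{b2b}
\E_k\|e_{k+1}\|^2\le\Big(1-\frac\beta{\xi_k}\cdot\frac\eta{2+\eta\bar\rho}\cdot\mu\Big)\|e_k\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Assume $e_k\ne0$ and number the rows by rank, so that $t_j=\min\tau_j$. All expectations are conditional on $x_k$. Let $\pi_i=\Pr(i\in\mathcal J_k)=\sum_j\Pr(t_j=i)$, which is nonincreasing by \eqref{q}. Put
\[
u=\E e_{k+1},\quad z=e_k-u,\quad \Delta=\|e_k\|^2-\E\|e_{k+1}\|^2,\quad Q=\sum_i\pi_i(a_i^Tu)^2 .
\]
By \eqref{pyth}, $\Var(e_{k+1})=\Delta-\|z\|^2$. The random vector $g=\sum_j(a_{t_j}^Tu)a_{t_j}$ satisfies $g^Te_{k+1}=0$ and $(\E g)^Tu=Q$, and Lemma~\ref{l1} gives $\Var(g)\le2Q$. Hence
\[
Q=-\E\big[(g-\E g)^T(e_{k+1}-u)\big]\le\sqrt{2Q(\Delta-\|z\|^2)},
\]
that is,
\begin{equation}\label{Q}
Q\le2(\Delta-\|z\|^2).
\end{equation}

Let $B$ consist of the last $h$ rows. We have $t_j\in B$ exactly when $\tau_j\subseteq B$, so \eqref{h} says that $\sum_{i\in B}\pi_i\ge1$. By monotonicity, $\pi_i\ge1/h$ for $i\notin B$, and therefore $\sum_{i\notin B}(a_i^Tu)^2\le hQ$.

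The rows in $B$ may be selected rarely, but they have the smallest residuals. Since $\Delta\ge\E(a_{t_1}^Te_k)^2\ge\|Ae_k\|^2/m$, we get $\|A_Be_k\|^2\le h\Delta$. Also $\|A_Bz\|^2\le h\|z\|^2$. As $u=e_k-z\in\RA$, these estimates and \eqref{Q} lead to
\[
\lambda_{\min}\|u\|^2\le\|Au\|^2\le hQ+2h\Delta+2h\|z\|^2\le4h\Delta .
\]
Let $\nu=\E\|e_{k+1}\|^2/\|e_k\|^2$. Since $\|e_{k+1}\|^2=e_k^Te_{k+1}$, we have $\nu\le\|u\|/\|e_k\|$. Thus $\Gamma\mu\,\nu^2\le4(1-\nu)$, and solving for $\nu$ gives \eqref{b2a}.

Now let all $\beta_j=\beta$. For $\beta\le l\le m$,
\[
\Big(\frac{l-\beta+1}m\Big)^\beta\le\binom l\beta\Big/\binom m\beta\le\Big(\frac lm\Big)^\beta .
\]
So $m\eta^{-1/\beta}\le h\le\beta+m\eta^{-1/\beta}$. Together with $\beta\le m/\eta\le m\eta^{-1/\beta}$, this gives the bounds on $\Gamma$.

Finally, $\sum_i\pi_i(a_i^Te_k)^2=\eta\phi(e_k)$ and $\sum_i\pi_i(a_i^Tz)^2\le\eta\phi(z)\le\eta\bar\rho\|z\|^2$. By the triangle inequality, \eqref{Q} and the Cauchy-Schwarz inequality,
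\[
\sqrt{\eta\phi(e_k)}\le\sqrt{2(\Delta-\|z\|^2)}+\sqrt{\eta\bar\rho}\,\|z\|\le\sqrt{(2+\eta\bar\rho)\Delta}.
\]
With \eqref{phi}, this is \eqref{b2b}.
\end{proof}

\begin{remark}
For $\Gamma\mu\le1$, the factor in \eqref{b2a} is at most $1-\Gamma\mu/6$, and no largest eigenvalue enters. Proposition~\ref{p2} gives systems whose one-step factor is at least $1-72\Gamma\mu$. So the worst-case one-step speedup over the RK rate has the exact order $\Gamma$. This order is $\eta$ for samples of size one, $\sqrt\eta$ for pairs, and constant once $\beta\ge\log_2\eta$.
\end{remark}

\begin{remark}
The bound \eqref{b2b} is a greedy counterpart of the minibatch bounds in \cite{MTMN}. It multiplies the SKM rate by at least $\eta/3$ as long as $\eta\le1/\bar\rho$.
\end{remark}

\section{The third block sampling Kaczmarz-Motzkin method}\label{s5}
In Algorithms~\ref{a1} and~\ref{a2}, the rows that have just been enforced drop to the bottom of the ranking, together with the rows close to them. The iteration can therefore alternate between two groups of rows and never enforce both together. Algorithm~\ref{a3} avoids this by measuring the violations at the running average. For integers $1\le\beta\le m$ and $\eta\ge1$, put
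\[
p=2+2\log_2\beta,\qquad T_0=p\min\{\eta,\beta\}.
\]
Note that $\beta^{2/p}\le2$.

\begin{algorithm}[H]
\caption{One cycle of the BSKM3 method}\label{a3}
\begin{algorithmic}[1]
\REQUIRE $A$, $b$, parameters $\beta$, $\eta$, $T\ge1$, and a starting point $x_0$.
\FOR{$k=0,1,\dots,T$}
\STATE Put $\bar x_k=(x_1+\dots+x_k)/k$, with $\bar x_0=x_0$. Draw $N$ and $N'$, both geometric with mean $\eta$.
\STATE\label{st:soft} Draw $N$ uniform samples of $\beta$ rows. From each, pick one row $i$ with probability proportional to $|b_i-a_i^T\bar x_k|^{p-1}$ (uniformly if all these numbers vanish).
\STATE\label{st:unif} Pick $N'$ rows uniformly, with replacement.
\STATE\label{st:skm} Draw one more uniform sample of $\beta$ rows and pick its most violated row at $x_k$.
\STATE Apply \eqref{upd} with $S$ equal to the set of all picked rows.
\ENDFOR
\STATE\label{st:out} Return $x_{\rm new}=\bar x_T$ if $\sum_{k=1}^T\|x_k-\bar x_T\|^2>\sum_{k=1}^Tk\|x_{k+1}-x_k\|^2$, and $x_{\rm new}=x_{T+1}$ otherwise.
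\end{algorithmic}
\end{algorithm}

\begin{remark}
All draws use independent randomness, and the next cycle starts from $x_{\rm new}$. On average, an iteration evaluates $O(\eta\beta)$ residual entries and projects onto at most $2\eta+1$ rows. This is the same order as for the BSKM2 method, and all rows of a block can again be selected in parallel. The test in line~\ref{st:out} needs only running sums.
\end{remark}

\begin{remark}
Sampling by a power of the current residual was studied by Steinerberger \cite{St}. Favoring constraints that were violated in the past goes back to Clarkson \cite{Cl}, and evaluation at a running average is used in online-to-batch conversion \cite{Cu}.
\end{remark}

Besides $\rho$, we use its first-moment version $\rho_1=\min(\E\|A_\tau v\|_\infty)^2$, the minimum being over the unit vectors of $\RA$.

\begin{theorem}\label{t3}
For every consistent system \eqref{sys} and every $x_0\in\RA$, one cycle of the BSKM3 method satisfies
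\[
\E\|x_{\rm new}-x_\star\|^2\le\min\Big\{\frac1{1+\kappa},\ \frac1{\sqrt{1+\kappa_1}}\Big\}\|x_0-x_\star\|^2,
\]
where, with $\theta\le1$ from \eqref{theta},
\[
\kappa=\frac{\eta\rho\,T^2}{2(\sqrt T+\sqrt{T_0})^2},\qquad\kappa_1=\frac{\eta\rho_1T^2}{2(\sqrt{\theta T}+\sqrt{T_0})^2}.
\]
In particular, the factor is at most $(1+\eta\rho T/8)^{-1}$ whenever $T\ge T_0$.
\end{theorem}
\begin{proof}
Put $\bar e=\bar x_T-x_\star\in\RA$. By \eqref{pyth},
\[
T\|\bar e\|^2+\sum_{k=1}^T\|x_k-\bar x_T\|^2=\sum_{k=1}^T\|e_k\|^2=T\|e_{T+1}\|^2+\sum_{k=1}^Tk\|x_{k+1}-x_k\|^2 .
\]
So line~\ref{st:out} returns the better of the two points:
\begin{equation}\label{X}
X:=\|x_{\rm new}-x_\star\|=\min\{\|\bar e\|,\|e_{T+1}\|\}\le\|e_0\| .
\end{equation}
Let $D_k=\E\|x_{k+1}-x_k\|^2$ and $D=\sum_{k=0}^TD_k=\|e_0\|^2-\E\|e_{T+1}\|^2$. We show that $\bar e$ is small if $D$ is small.

Let $\tau$ be a uniform sample of $\beta$ rows that is independent of the whole cycle. Let $(\omega_{k,i})_{i\in\tau}$ be the probabilities that line~\ref{st:soft} would assign to the rows of $\tau$ at iteration $k$. Put $s_k=e_1+\dots+e_k=k(\bar x_k-x_\star)$ and
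\[
U_k=\|A_\tau s_k\|_p,\qquad Y_k=\sum_{i\in\tau}\omega_{k,i}|a_i^Te_{k+1}|,\qquad W_k=\|A_\tau e_{k+1}\|_p .
\]
Lemma~\ref{l3}, with $y=A_\tau s_k$ and $w=A_\tau e_{k+1}$, gives $U_{k+1}^2\le(U_k+\sqrt2\,Y_k)^2+pW_k^2$. We have $U_0=0$, and $\sqrt{(a+c)^2+d^2}\le a+\sqrt{c^2+d^2}$ for $a,c,d\ge0$. Hence, by induction,
\begin{equation}\label{path}
T\|A_\tau\bar e\|_\infty\le U_T\le\sqrt2\sum_{k=0}^{T-1}Y_k+\Big(p\sum_{k=0}^{T-1}W_k^2\Big)^{1/2}.
\end{equation}

To bound $Y_k$, condition on the first $k$ iterations and on the rows picked in lines~\ref{st:unif} and~\ref{st:skm} of the current one. These rows form the set $S_0$ of Lemma~\ref{l2}. A row drawn from $\tau$ with the probabilities $\omega_{k,i}$ is then an independent copy of the rows picked in line~\ref{st:soft}. So Jensen's inequality and Lemma~\ref{l2} with $v=e_k$ yield
\begin{equation}\label{Y}
\E Y_k^2\le D_k/\eta,\qquad\E Y_k\le\sqrt{\theta D_k/\eta}.
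\end{equation}

We bound $W_k$ in two ways. First, apply Lemma~\ref{l2} to the uniform rows of line~\ref{st:unif}, with the other picked rows as $S_0$. This gives
\[
\E W_k^2\le\E\|A_\tau e_{k+1}\|^2=\frac\beta m\,\E\|Ae_{k+1}\|^2\le\frac\beta\eta D_k .
\]
Second, the next block contains the row picked by line~\ref{st:skm} at $x_{k+1}$. So \eqref{pyth} gives, for $k<T$,
\[
\E W_k^2\le\beta^{2/p}\,\E\phi(e_{k+1})\le2D_{k+1}.
\]
Summing each of the two bounds over $k$, we obtain
\begin{equation}\label{W}
p\sum_{k=0}^{T-1}\E W_k^2\le p\min\{\beta/\eta,2\}D\le2T_0D/\eta .
\end{equation}

Since $\tau$ is independent of $\bar e$, we have $\E\|A_\tau\bar e\|_\infty^2\ge\rho\,\E\|\bar e\|^2$ and $\E\|A_\tau\bar e\|_\infty\ge\sqrt{\rho_1}\,\E\|\bar e\|$. Take the $L^2$ norm and the $L^1$ norm in \eqref{path}, and use \eqref{Y}, \eqref{W} and $\sum_{k<T}\sqrt{D_k}\le\sqrt{TD}$. The results are
\[
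T\sqrt{\rho\,\E\|\bar e\|^2}\le(\sqrt T+\sqrt{T_0})\sqrt{2D/\eta},\qquad
T\sqrt{\rho_1}\,\E\|\bar e\|\le(\sqrt{\theta T}+\sqrt{T_0})\sqrt{2D/\eta}.
\]
By \eqref{X}, it follows that $\kappa\,\E X^2\le D$ and $\kappa_1(\E X)^2\le D$, while
\[
D\le\|e_0\|^2-\E X^2\le\|e_0\|^2-(\E X)^2 .
\]
Thus $\E X^2\le\|e_0\|^2/(1+\kappa)$, and $\E X^2\le\|e_0\|\,\E X\le\|e_0\|^2/\sqrt{1+\kappa_1}$.
\end{proof}

\begin{corollary}\label{c1}
Let $0<\varepsilon\le1/2$. Repeated cycles reduce the mean squared error by the factor $\varepsilon$ within $O(C\log(1/\varepsilon))$ iterations, with an absolute implied constant, where
\begin{itemize}
\item[(a)] $C=\dfrac1{\eta\rho}+T_0$ for $T=\lceil T_0\rceil$, a choice that needs no information about $A$;
\item[(b)] $C=1+\dfrac1{\eta\rho}+\sqrt{\dfrac{T_0}{\eta\rho}}$ for $T=\lceil8C\rceil$;
\item[(c)] $C=1+\dfrac\theta{\eta\rho_1}+\sqrt{\dfrac{T_0}{\eta\rho_1}}$ for $T=\lceil8C\rceil$.
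\end{itemize}
\end{corollary}
\begin{proof}
A cycle has $T+1\le2T$ iterations, and the factors of successive cycles multiply. In (a), $\kappa\ge\eta\rho T/8$ and $1/\ln(1+\kappa)\le1+1/\kappa$. In (b), $\kappa\ge\eta\rho T^2/(8\max\{T,T_0\})\ge1$. In (c), $\kappa_1\ge1$ in the same way.
\end{proof}

\begin{remark}
If $T_0\le T\le8/(\eta\rho)$, then $(1+\eta\rho T/8)^{-1}\le\exp(-(T+1)\eta\rho/18)$. By \eqref{phi}, the factor per iteration is therefore at most
\[
\exp\Big(-\frac\beta{\xi_{\max}}\cdot\frac\eta{18}\cdot\mu\Big),\qquad\xi_{\max}=\max_{0\ne v\in\RA}\xi(v).
\]
This has the form \eqref{old}, with a constant in place of the block eigenvalue and with $\xi_{\max}$ in place of $\xi_k$. One iteration thus has the guarantee of $\Omega(\eta)$ consecutive SKM steps. The gain is in the number of sequential rounds; this estimate does not claim fewer arithmetic operations than the SKM method.
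\end{remark}

\begin{remark}
Suppose that the rows have unit length and lie within distance $\sigma<1$ of a subspace of dimension $d$. Every block then has $|S|/\lambda_{\max}(A_S^TA_S)\le d/(1-\sigma^2)$, so the gain from blocking in \eqref{old} stays bounded as the block grows. In contrast, $\theta\le2(\sigma^2+d/\eta)$. When $\rho_1$ is small enough for the middle term in (c) to dominate, the speedup over $1/\rho_1$ is at least of order $\min\{\eta/\sigma^2,\eta^2/d\}$, which can far exceed the block size. By H\"older's inequality, $\rho_1\ge\rho/c$ whenever $\E\|A_\tau v\|_\infty^4\le c\,\phi(v)^2$ on $\RA$.
\end{remark}

\begin{remark}\label{r:ws}
The closest guarantee that we can derive from earlier work comes from the accelerated minibatch method of Woodworth and Srebro \cite{WS}. For convex $H$-smooth nonnegative losses whose mean has minimum zero and quadratic growth $\lambda$, it needs $O(H/(\eta\lambda)+\sqrt{H/\lambda})$ iterations per digit with batches of size $\eta$. For the losses $\|A_\tau x-b_\tau\|_p^2$ this is $O(p/(\eta\rho)+\sqrt{p/\rho})$. That method needs no projection, but Corollary~\ref{c1}(b) improves both terms: the first by the factor $p$, and the second by the factor $\sqrt{\max\{1,\eta/\beta\}}$. For fixed $\beta$, our linear speedup lasts until $\eta$ is of order $1/\rho$, instead of $1/\sqrt\rho$. We do not know whether the terms containing $T_0$ are optimal.
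\end{remark}

\section{Examples and lower bounds}\label{s6}
In this section we compare the methods on two families of matrices, for which the comparison can be made by proof instead of computation. We take $b=0$, so that $e_k=x_k$.

For the first family, split $R^{2M}$ into $M$ orthogonal planes. In each plane take two unit vectors with inner product $c\in[1/2,1)$, and use each of them $\ell$ times as a row. Then $m=2M\ell$, $\lambda_{\max}=\ell(1+c)$ and $\mu=(1-c)/(2M)$. We write $t_+=\max\{t,0\}$.

\begin{proposition}\label{p1}
For each matrix of the first family there is $x_0\ne0$ such that the BSKM1 method satisfies
\[
\E\|e_k\|^2\ge(1-36\gamma\mu-2^{-\beta})_+^k\|e_0\|^2\quad\text{for all }k.
\]
If $M=1$, the BSKM2 method with all $\beta_j=\beta$ satisfies $\E\|e_k\|^2\ge(1-4\mu-\eta2^{-\beta})_+^k\|e_0\|^2$ from the same start.
\end{proposition}
\begin{proof}
Call an error \emph{balanced} if its component in each plane is orthogonal to one of the two directions, and the norms of the components can be listed as $y_1>\dots>y_M>cy_1$. Start from a balanced error.

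If $e_k$ is balanced, exactly half of the residuals vanish. So the sample contains a violated row with probability at least $1-2^{-\beta}$. In that event, let $K$ be the rank of $t_k$ and $J=\lceil K/\ell\rceil$. The block spans the violated directions of the first $J$ planes. The update multiplies $y_1,\dots,y_J$ by $c$, so $e_{k+1}$ is balanced, and
\[
\|e_k\|^2-\|e_{k+1}\|^2\le J(1-c^2)y_1^2\le J\frac{1-c^2}{Mc^2}\|e_k\|^2\le12J\mu\|e_k\|^2 .
\]
Since $\ell\ge\lambda_{\max}/2$, we have $\E\lceil K/\ell\rceil\le1+2\gamma\le3\gamma$. Hence, in one step, the expectation of $\|e_k\|^2\mathbf 1\{e_k\text{ balanced}\}$ is multiplied by at least $(1-2^{-\beta}-36\gamma\mu)_+$.

For BSKM2 with $M=1$, all samples contain a violated row with probability at least $1-\eta2^{-\beta}$. The error then stays balanced, and its squared norm is multiplied by $c^2\ge1-4\mu$.
\end{proof}

Thus, for $M=1$ and small $\mu\ge\eta2^{-\beta}$, both methods need $\Omega(1/\mu)$ iterations to halve the mean squared error, although their blocks can be large. Since $\rho\ge\mu$, neither of them satisfies Corollary~\ref{c1}.

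For the second family, let $f_0,\dots,f_{2M+1}$ be the standard basis of $R^{2M+2}$, and let $m\ge(2M+1)\ell$. Take $\ell$ copies of each \emph{star row} $(f_i-f_0)/\sqrt2$, $1\le i\le2M$, and $m-2M\ell$ copies of $f_{2M+1}$. The distinct star rows have the Gram matrix $(I+\mathbf 1\mathbf 1^T)/2$, so $\lambda_{\min}=\ell/2$. We start from
\[
e_0=f_1+\dots+f_M+f_{2M+1}-\frac M{2M+1}(f_0+\dots+f_{2M})\in\RA ,
\]
for which $M/2\le\|e_0\|^2\le2M$. The residual vanishes exactly on the $M\ell$ star rows with $i>M$.

For a set $S$ of rows, let $Z(S)$ be the set of those $i\in\{M+1,\dots,2M\}$ whose star row occurs in $S$. The vector $z=f_{2M+1}-f_0-\sum_{i\in Z(S)}f_i$ satisfies $A_Sz=A_Se_0$. Therefore
\begin{equation}\label{star}
\|P_Se_0\|^2=\|P_Sz\|^2\le2+|Z(S)| .
\end{equation}

\begin{proposition}\label{p2}
Fix $m$ and any sample sizes, and let $h$ and $\Gamma$ be given by \eqref{h}. For every integer $1\le\ell\le h/3$, the matrix of the second family with $M=\lfloor h/(3\ell)\rfloor$ satisfies
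\[
\E\|e_1\|^2\ge(1-72\,\Gamma\mu)\|e_0\|^2
\]
for the BSKM2 method.
\end{proposition}
\begin{proof}
The matrix exists because $(2M+1)\ell\le h\le m$. A sample contributes to $Z(\mathcal J_0)$ only if all its rows have zero residual. Since $M\ell<h$, the minimality of $h$ gives $\E|Z(\mathcal J_0)|<1$. By \eqref{star} and $M\ge h/(6\ell)$, the expected relative decrease is at most $6/M\le36\ell/h=72\Gamma\mu$.
\end{proof}

The last result shows that the term $1/(\eta\rho)$ in Corollary~\ref{c1} is optimal, and that it is not achieved by uniform blocks. It also shows that mixing uniform and greedy rows in BSKM2 does not give the corresponding one-step bound.

\begin{proposition}\label{p3}
In the second family, let $\ell=1$, $M\ge16$, $\beta\ge2$ and $m=2M\beta$. Then $\rho\ge1/(10M)$, so for $M\ge\eta T_0$ the BSKM3 method needs $O(M/\eta)$ iterations per digit. On the other hand:
\begin{itemize}
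\item[(a)] If a method uses at most $M$ rows in total, in expectation, and its output $x$ differs from $x_0$ by a combination of these rows, then $\E\|x-x_\star\|^2\ge\|e_0\|^2/18$.
\item[(b)] Projection onto $\eta$ uniformly sampled rows needs at least $M\beta/(4\eta)$ iterations to halve the mean squared error.
\item[(c)] For arbitrary sizes $\beta_1,\dots,\beta_\eta$, the BSKM2 method has $\E\|e_1\|^2\ge(1-(40+10\eta/\beta)\rho)\|e_0\|^2$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $v\in\RA$ as $v=v'+tf_{2M+1}$ with $v'$ in the span of the star rows, and let $G$ be the set of the $m/\beta$ star rows. Given that a fixed row of $G$ lies in $\tau$, the mean of $|\tau\cap G|$ is at most $2$. Bounding the maximum from below by the average over $\tau\cap G$ and using Jensen's inequality, we get
\[
\phi(v)\ge\frac\beta{2m}\|A_Gv\|^2\ge\frac{\|v'\|^2}{8M}.
\]
Also $\phi(v)\ge\|Av\|^2/m\ge t^2/2$. Hence $\|v\|^2\le(8M+2)\phi(v)$, and $\rho\ge1/(10M)$. The claim for BSKM3 is now Corollary~\ref{c1}(a).

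(a) The coordinates $1,\dots,2M$ of $e_0$ have modulus at least $1/3$, and coordinate $i$ can change only if the $i$-th star row is used. So $\E\|x-x_\star\|^2\ge M/9\ge\|e_0\|^2/18$.

(b) Let $S$ contain all rows drawn in $k$ iterations. Then $e_k-e_0$ lies in their span, and $\E|Z(S)|\le k\eta/(2\beta)$. By \eqref{star}, $\E\|e_k\|^2\ge\|e_0\|^2-2-k\eta/(2\beta)$. Halving requires $k\eta/(2\beta)\ge M/4-2\ge M/8$.

(c) Each sample consists only of rows with zero residual with probability at most $1/(2\beta)$. By \eqref{star}, the expected relative decrease is at most $(4+\eta/\beta)/M\le(40+10\eta/\beta)\rho$.
\end{proof}

\end{document}
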